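# Policy Optimization in Lipschitz Zero-Sum Markov Games: The Optimal Bias of Symmetric Smooth Fictitious Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth fictitious self-play (FSP) is known to reach a neighborhood of a Nash equilibrium in zero-sum Markov games where each player has limited influence on the environment. We determine how small this neighborhood can be made. Both players evaluate policies exactly and share a fixed regularization parameter and a sequence of bounded or harmonic stepsizes. For every discount factor $\gamma$ and all influence coefficients $\iota_1,\iota_2\le1-\gamma$, the optimal worst-case bias is
$$\Theta\big(\gamma\iota_1\iota_2/(1-\gamma)^3\big).$$
For the lower bound, we construct five-state games in which every sufficiently late iterate has a gap of at least this order. Given a bound on the stepsizes, a single game defeats every regularization parameter, including zero. For harmonic stepsizes, the game depends on the tuning but its size does not. The matching upper bound is attained at an $\widetilde O(1/T)$ rate. In normalized units, it improves the known bias at least quadratically.

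## 1 Introduction

In a zero-sum matrix game, the bias of smooth fictitious play comes from the smoothing and disappears with it. The paper *Policy Optimization in Zero-Sum Markov Games: Fictitious Self-Play Provably Attains Nash Equilibria*, cited here as [FSP], extends the method to Markov games. Each player responds softly to an average of its past on-policy $Q$-functions. The guarantee again has a bias proportional to the regularization parameter, but that parameter must now exceed a threshold set by the players' influence coefficients $\iota_1,\iota_2$.

Let $h=1/(1-\gamma)$. The smallest bias allowed by [FSP] is at least of order $h^2\sqrt{\iota_1\iota_2}$. It is natural to ask whether weaker regularization or different stepsizes would remove it. We show that the bias can be reduced to the order of
$$\mathfrak B=\gamma h^3\iota_1\iota_2,$$
and no further. If values are measured in units of $h$ and influences by $\hat\iota_i=h\iota_i\le1$, this replaces $\sqrt{\hat\iota_1\hat\iota_2}$ with $\gamma\hat\iota_1\hat\iota_2$.

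The lower bound faces three difficulties. First, the gap used in [FSP] vanishes identically when the equilibrium is fully mixed, so cycling around such an equilibrium proves nothing. Second, a sharp bound needs an effect of first order in the influence on the transitions, however weak that influence is. Third, the algorithm starts from uniform policies, and its first harmonic stepsizes are very large when the regularization is small.

**Contribution.** We consider smooth FSP with exact evaluation, a common fixed regularization parameter, common stepsizes, and $\iota_1,\iota_2\le1-\gamma$. Our main result is an $\Omega(\mathfrak B)$ lower bound on the gap of every late iterate, for both bounded and harmonic stepsizes (Theorem 4.2). We complement it with an $O(\mathfrak B)+\widetilde O(1/T)$ upper bound on the stronger duality gap (Theorem 4.3). If only the more influential player controls the transitions, the optimal bias is $\Theta(\gamma h^2\iota_1\iota_2)$ (Remark 4.5).

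**Related Work.** The closest result is Theorem 4.5 of [FSP], which comes with no lower bound. Smooth FSP is entropy-regularized independent natural policy gradient. Zhang et al. (2022) give numerical evidence that the unregularized method is slow in Markov games, and Sun et al. (2024) prove convergence in static games under large regularization. Methods that reach arbitrary accuracy use additional devices, such as unequal time scales (Daskalakis et al., 2020), incremental value updates (Wei et al., 2021; Cen et al., 2023), or reweighting by state-reaching probabilities in games with structured transitions (Qiu et al., 2021). We know of no earlier lower bound on the bias in terms of the influence coefficients.

Our upper bound adapts the state-wise regret argument of Even-Dar et al. (2009). Its extension to changing transitions goes back to Yu & Mannor (2009) and Radanovic et al. (2019), and the notion of influence comes from the latter. Our lower bound uses the view of zero-sum learning as an oscillator that gains energy from discrete steps (Bailey & Piliouras, 2018; 2019). It also uses parametric resonance and the classical method of averaging (Sanders et al., 2007).

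## 2 Background

**Zero-Sum Markov Games.** A game $(\mathcal S,\mathcal A^1,\mathcal A^2,\mathcal P,r,\gamma)$ has finitely many states and actions, with at least two actions per player. The rewards are $r_1=r\in[-1,1]$ and $r_2=-r$. Let $[\pi^1_*;\pi^2_*]$ be a stationary Nash equilibrium with stationary state distribution $\nu^*$. Let $\mathcal J_i$ be the discounted return of Player $i$ from $\nu^*$, and put $\mathcal J=\mathcal J_1$. For a policy sequence, define
$$\mathrm{Gap}_t=\mathcal J(\pi_*^1,\pi_t^2)-\mathcal J(\pi_t^1,\pi_*^2),\qquad 
\mathrm{DGap}_T=\sup_{\pi^1,\pi^2}\frac1T\sum_{t<T}\big(\mathcal J(\pi^1,\pi_t^2)-\mathcal J(\pi_t^1,\pi^2)\big).$$
Equation (4.16) of [FSP] bounds the average of $\mathrm{Gap}_t$. This average is at most $\mathrm{DGap}_T$, which is the quantity (4.18) there.

**Lipschitz Games.** A game has *influence at most* $(\iota_1,\iota_2)$ if, for each $i$, changing only the action of Player $-i$ changes the reward by at most $\iota_i$ and the next-state distribution by at most $\iota_i$ in $\ell_1$. We number the players so that $\iota_1\le\iota_2$.

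Suppose the operator norm in Assumption 4.3 of [FSP] is read as the largest $\ell_1$-norm of a row, as in Radanovic et al. (2019). That assumption then implies influence at most $(4\iota_1,4\iota_2)$. To see this, apply it to $(\pi_*^{-i}+\pi^{-i})/2$, for which the KL-divergence is at most $\log2$. Our hard games satisfy the assumption both in this reading and as written.

**Smooth FSP.** Let $V_t^i$ be the value of Player $i$ under $[\pi_t^1;\pi_t^2]$ for the reward $r_i-\lambda\log\pi_t^i$. Let $Q_t^i(s,a^i)$ be the average of $r_i+\gamma\mathcal PV_t^i$ over the opponent's action. With exact evaluation and symmetric parameters, smooth FSP is
$$\pi_t^i(\cdot\,|\,s)\propto\exp\mathcal E_t^i(s,\cdot),\qquad \mathcal E_0^i=0,\qquad \mathcal E_{t+1}^i=(1-\lambda\alpha_t)\mathcal E_t^i+\alpha_tQ_t^i.\tag{2.1}$$

A *tuning* consists of $\lambda\ge0$ and stepsizes $\alpha_t>0$ with $\lambda\alpha_0\le2$ and $\lambda\alpha_t\le1$ for $t\ge1$. The energy $\mathcal E^i_t$ is then a nonnegative combination of past $Q$-functions. Its total weight $\kappa_t$ satisfies
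$$\kappa_0=0,\qquad\kappa_{t+1}=(1-\lambda\alpha_t)\kappa_t+\alpha_t,\qquad\lambda\kappa_t\le2.\tag{2.2}$$
A tuning is *harmonic* if $\lambda>0$ and $\alpha_t=c/(\lambda(t+1))$ for some $c\in[1,2]$. The stepsizes (4.15) of [FSP] are harmonic when $\lambda_1=\lambda_2$.

## 3 Hard Instances for Fictitious Self-Play

### 3.1 Oscillators: From Matrix Games to Markov Games

We first describe the idea informally. The payoff $xy-\delta(x^2-y^2)/2$ has a strict saddle point at the origin. Fictitious play spirals toward it, and an oscillation of unit amplitude has a gap of order $\delta$.

We place one such game at each of two states and let Player 1 move probability of order $\delta x^2$ between them. The difference of the two state values then modulates the curvature of Player 1's $Q$-function. This difference oscillates at twice the frequency of the policies, so at a suitable relative phase it feeds energy into both oscillations. The gain and the damping are both of order $\delta$. A small quartic term makes their balance stable.

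### 3.2 Implementing the Hard Instance

We use three absolute constants, $R\ge5$, $\eta\in(0,1)$ and $c_0>0$, fixed in this order in Appendix C. In the construction and its analysis, $O(\cdot)$ hides constants that depend only on $R$. Let $\sigma=1$, except in Remark 4.5, and set
$$\mu_i=c_0\iota_i,\qquad\delta=\frac{\gamma\mu_2}{1-\gamma^2},\qquad B=\mu_1\Big(1+\frac{2\sigma\gamma}{1-\gamma^2}\Big).$$
For $\iota_1\le\iota_2\le1-\gamma$, we have
$$c_0\gamma h\iota_2/2\le\delta\le c_0,\qquad B\le2\delta/\gamma,\qquad hB\delta\ge c_0^2\,\mathfrak B/2.\tag{3.1}$$
Since $c_0$ is chosen last, we may take $\delta$ as small as needed in terms of the other constants.

**Rewards and Transitions.** The states are $1,2,3,+,-$. At a state $k\in\{1,2\}$, each action carries a *label* in $[-R,R+1]$, written $x$ for Player 1 and $y$ for Player 2. Define
$$\rho_k(x,y)=xy-\tfrac\delta2(x^2-y^2)-\delta^2\phi_k(x),\qquad\phi_k(x)=(-1)^k\big(2x^2-\tfrac23x^4\big).$$
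At state 3, let $\rho_3=0$ if Player 1 takes one designated *good* action, and let $\rho_3=-\eta\delta/2$ otherwise.

Write $e_s$ for the point mass at $s$, and let $\mathcal P_0(\cdot\,|\,s)=\gamma e_s+(1-\gamma)\mathrm{Unif}(\mathcal S)$. The states $\pm$ have reward $\pm1$ and kernel $\mathcal P_0$. At $s\in\{1,2,3\}$, set
$$r=\mu_1\rho_s,\qquad\mathcal P=\mathcal P_0+\sigma\mu_1\rho_s\,(e_+-e_-)+\mathbb 1\{s\ne3\}\cdot8\mu_2x^2\,(e_2-e_1).\tag{3.2}$$

**Labels.** For a quantity indexed by $k\in\{1,2\}$, write $[f]=f_2-f_1$. For $z=(p_1,p_2,q_1,q_2,u)\in\mathbb R^5$, define
$$\Phi_k^1(x;z)=p_kx-x^2/2+\delta\big(8ux^2-\phi_k(x)\big),\qquad\Phi_k^2(y;z)=q_ky-y^2/2.$$
We identify $z$ with $(w,m)\in\mathbb C^2\times\mathbb R$, where
$$w_k=p_k+\mathbf iq_k,\qquad m=u-[p^2]/2.$$
Let $\mathcal D=\{\|w\|\le R-2,\ |m|\le2\}$.

Let $\mathcal G$ be the uniform grid on $[-R,R]$ with $n=2\lceil\delta^{-3/2}\rceil+1$ points. Let $C_0\ge1$, depending only on $R$, bound $\max_{\mathcal G}\Phi_k^i-\min_{\mathcal G}\Phi_k^i$ for all $z\in\mathcal D$. Given $\bar\alpha\ge0$, put
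$$\Lambda=16\eta^{-2}\log(1/\delta)+2\bar\alpha/(\eta\gamma),\qquad N=n\lceil\delta^{-2}e^{C_0\Lambda}\rceil.$$
Each player has $N$ actions. Note that $\Lambda\le\log(N-1)$ and $\log N=O(\Lambda)$. We use two labelings.

- **(a)** Put $\Lambda_0=\Lambda$ and $Z_*=\sqrt{10}\,(3+\mathbf i)/6$. Choose $z(0)$ with $m=0$, $|w_1|=|w_2|$ and $\overline{w_1}w_2=Z_*$. For Player $i$ at state $k$, distribute the actions over $\mathcal G$ in proportion to $\exp\{\Lambda\Phi_k^i(\cdot;z(0))\}$, rounding each count up or down. Every count has relative error at most $\delta^2$.
- **(b)** Put $\bar\alpha=0$, $\Lambda_0=0$ and $z(0)=0$. Give each grid point $N/n$ actions. For a parameter $\theta$ in the unit ball of $\mathbb C^2$, move the label $R$ at state $k$ to $R-\operatorname{Im}\theta_k$ for Player 1 and to $R+\operatorname{Re}\theta_k$ for Player 2.

We write $\mathbb E_k$ for the expectation under the current policies at state $k$.

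**Lemma 3.1.** These games have influence at most $(\iota_1,\iota_2)$. They satisfy Assumptions 4.2 and 4.3 of [FSP] with $\zeta=\sqrt5$ and the same $\iota_i$. Moreover, for every stationary equilibrium,
$$\mathrm{Gap}_t\ge\frac{hB\delta}{40}\Big(\sum_{k=1}^2\big((\mathbb E_kx)^2+(\mathbb E_ky)^2\big)+2\eta\big(1-\pi_t^1(\text{good}\,|\,3)\big)\Big).\tag{3.3}$$

*Proof.* See Appendix A. $\square$

## 4 Main Results

### 4.1 Smooth FSP as Coupled Oscillators

At states 1 and 2, the algorithm reduces exactly to a five-dimensional recursion. Put $\Lambda_t=\Lambda_0+B\delta\kappa_t$ and $\beta_t=\alpha_tB\delta/\Lambda_{t+1}$. Define the polynomials
$$F_k=\phi_k'(p_k)-16up_k,\qquad G=8[p^2][pq]-[Fq].$$
We write $\Delta$ for the increment from $t$ to $t+1$.

**Proposition 4.1.** There is a sequence $z(t)$ such that, at iteration $t$, the label of Player $i$ at state $k$ has law proportional to $\omega^i_k(\cdot)\exp\{\Lambda_t\Phi_k^i(\cdot;z(t))\}$. The weights $\omega^i_k=1+O(\delta^2)$ do not depend on $t$. If $\lambda\Lambda\le\eta B\delta$, $\Lambda_t\ge\Lambda$ and $z(t)\in\mathcal D$, then
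$$\mathbb E_kx=p_k-\delta F_k+O(\eta\delta),\qquad\mathbb E_ky=q_k+O(\eta\delta),\tag{4.1}$$
$$\Delta w_k=\beta_t\big(-\mathbf iw_k/\delta-w_k+\mathbf iF_k+O(\eta)\big),\tag{4.2}$$
$$\Delta m=\beta_t\big(-m+[q^2]/2+G+O(\eta)\big)-[(\Delta p)^2]/2.\tag{4.3}$$

*Proof.* See Appendix B. $\square$

### 4.2 The Optimal Bias

**Theorem 4.2** (Lower Bound). There are absolute constants $c_*,C_*>0$ with the following property. Let $\gamma\in(0,1)$ and $0<\iota_1\le\iota_2\le1-\gamma$, and put $\chi=\gamma h\iota_2$.

**(a)** For every $\bar\alpha>0$, there is a five-state game on which every tuning with $\sup_t\alpha_t\le\bar\alpha$ has
$$\mathrm{Gap}_t\ge c_*\mathfrak B\quad\text{for all }t\ge0.$$
Each player has $N$ actions, where $\log N\le C_*(\log(2/\chi)+\bar\alpha/\gamma)$.

**(b)** There is $N\le(2/\chi)^{C_*}$ such that, for every harmonic tuning, some five-state game with $N$ actions per player has
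$$\mathrm{Gap}_t\ge c_*\mathfrak B\quad\text{for all }t\ge C_*\chi^{-2}.$$

All these games have influence at most $(\iota_1,\iota_2)$ and satisfy Assumptions 4.2 and 4.3 of [FSP].

*Proof.* See Appendix C. $\square$

The upper bound needs no lower threshold on $\lambda$, and it holds against any opponent.

**Theorem 4.3** (Upper Bound). Consider a game with influence at most $(\iota_1,\iota_2)$, and let $L=\log\max_i|\mathcal A^i|$. Suppose that Player $i$ follows (2.1) with a tuning satisfying $\lambda L\le1$ and $1/\alpha_{t+1}\le1/\alpha_t+\lambda$. For every sequence of stationary policies $\pi_t^{-i}$ and every stationary policy $\pi$,
$$\frac1T\sum_{t<T}\big(\mathcal J_i(\pi,\pi_t^{-i})-\mathcal J_i(\pi_t^i,\pi_t^{-i})\big)\le2\mathfrak B+2h\lambda L+\frac hT\Big(\frac L{\alpha_0}+5h^2\iota_{-i}^2\sum_{t<T}\alpha_t\Big).$$

*Proof.* See Appendix D. $\square$

For $0<\iota_1\le\iota_2\le1-\gamma$, take $\lambda=\mathfrak B/(hL)$ and $\alpha_t=1/(\lambda(t+1))$. Adding the bounds for the two players gives
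$$\mathrm{DGap}_T\le10\,\mathfrak B+\frac{10hL\iota_2}{\gamma\iota_1}\cdot\frac{1+\log T}T.$$
The stepsizes $\alpha_t=1/(\bar\alpha^{-1}+\lambda(t+1))$, which are bounded by $\bar\alpha$, also give a limiting bias of at most $10\mathfrak B$. Hence the two theorems match.

**Corollary 4.4** (Optimal Bias). Fix either part of Theorem 4.2, with its class of tunings and its number of actions $N$. Over games with $N$ actions per player and influence at most $(\iota_1,\iota_2)$,
$$c_*\mathfrak B\le\inf_{\text{tunings}}\ \sup_{\text{games}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm{Gap}_t\le10\,\mathfrak B.$$
The same holds with $\mathrm{DGap}_T$ in place of the average gap.

**Remark 4.5** (Single Controller). With $\sigma=0$ in (3.2), only Player 1 affects the transitions. The proof of Theorem 4.2 is unchanged, except that the last bound in (3.1) becomes $hB\delta\ge c_0^2\gamma h^2\iota_1\iota_2/2$. Appendix D gives the matching upper bound. The optimal bias in this subclass is therefore $\Theta(\gamma h^2\iota_1\iota_2)$.

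**Remark 4.6** (Scope). The lower bound concerns the symmetric algorithm (2.1). It does not cover annealed regularization, unequal parameters for the two players, or action sets of a fixed small size. We have not optimized the constants.

## References

- [FSP] Policy optimization in zero-sum Markov games: Fictitious self-play provably attains Nash equilibria. Manuscript.
- J. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. EC, 2018.
- J. Bailey and G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. AAMAS, 2019.
- S. Cen, Y. Chi, S. Du, and L. Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. ICLR, 2023.
- C. Daskalakis, D. Foster, and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. NeurIPS, 2020.
- E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
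- S. Qiu, X. Wei, J. Ye, Z. Wang, and Z. Yang. Provably efficient fictitious play policy optimization for zero-sum Markov games with structured transitions. ICML, 2021.
- G. Radanovic, R. Devidze, D. Parkes, and A. Singla. Learning to collaborate in Markov decision processes. ICML, 2019.
- J. Sanders, F. Verhulst, and J. Murdock. Averaging Methods in Nonlinear Dynamical Systems. Springer, 2007.
- Y. Sun, T. Liu, P. R. Kumar, and S. Shahrampour. Linear convergence of independent natural policy gradient in games with entropy regularization. arXiv:2405.02769, 2024.
- C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. COLT, 2021.
- J. Y. Yu and S. Mannor. Online learning in Markov decision processes with arbitrarily changing rewards and transitions. GameNets, 2009.
- R. Zhang, Q. Liu, H. Wang, C. Xiong, N. Li, and Y. Bai. Policy optimization for Markov games: Unified framework and faster convergence. NeurIPS, 2022.

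## A Proof of Lemma 3.1

The entries of $\mathcal P-\mathcal P_0$ are $O(c_0)(1-\gamma)$. For small $c_0$, the rewards lie in $[-1,1]$ and $\mathcal P$ is a kernel with
$$\mathcal P(s'\,|\,s,a^1,a^2)\ge\gamma\mathbb 1\{s'=s\}+(1-\gamma)/10.\tag{A.1}$$
Player 2 changes rewards and transitions by $O(\mu_1)$, and Player 1 changes them by $O(\mu_2)$. For small $c_0$, the influence is therefore at most $(\iota_1/5,\iota_2/5)$.

Put $V^*(\pm)=\pm1/(1-\gamma^2)$ and $V^*=0$ elsewhere. Then $r+\gamma\mathcal PV^*$ equals $V^*$ at $\pm$ and equals $B\rho_s$ at $s\in\{1,2,3\}$. Since $\phi_k(x)=O(x^2)$,
$$\rho_k(x,0)\le-\delta x^2/4,\qquad\rho_k(0,y)=\delta y^2/2.\tag{A.2}$$
Thus $V^*$ solves the Shapley equation. Every equilibrium uses label $0$ at states 1 and 2 and the good action at state 3. Its kernel is $\mathcal P_0$, so $\nu^*$ is uniform.

Every distribution on five states has a density of $L_2(\nu^*)$-norm at most $\sqrt5$, which gives Assumption 4.2 of [FSP]. Both readings of the operator norm are bounded by the sum of the absolute entries. By Pinsker's and Jensen's inequalities, this sum for $\mathcal P^{\pi^i,\pi_*^{-i}}-\mathcal P^{\pi^i,\pi^{-i}}$ is at most
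$$\frac{\iota_i}5\sum_s\mathrm{KL}\big(\pi_*^{-i}(\cdot|s)\,\|\,\pi^{-i}(\cdot|s)\big)^{1/2}\le\iota_i\big(\mathbb E_{\nu^*}\mathrm{KL}(\pi_*^{-i}\,\|\,\pi^{-i})\big)^{1/2}.$$
The reward condition in Assumption 4.3 also follows from Pinsker's inequality.

By (A.1), the normalized discounted visitation measure $d$ of any policy pair started from $\nu^*$ satisfies $d(s)\ge1/10$. Telescoping $V^*$ along trajectories gives
$$\mathcal J(\pi^1,\pi^2)-\mathcal J(\pi^1_*,\pi^2_*)=hB\sum_{s=1}^3d(s)\,\mathbb E_{\pi^1,\pi^2}\rho_s.$$
Apply this to $[\pi_*^1;\pi_t^2]$ and $[\pi_t^1;\pi_*^2]$. Then (A.2) and Jensen's inequality give (3.3). $\square$

## B Proof of Proposition 4.1

**Exact Recursion.** Actions have no effect at $\pm$, so the policies there stay uniform. Hence $V_t^1(+)-V_t^1(-)=2/(1-\gamma^2)$, and the corresponding difference for Player 2 has the opposite sign.

Put $v=(1-\gamma^2)[V_t^1]/B$. Up to terms that do not depend on the player's own action, (3.2) gives
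$$Q_t^1(k,x)=B\big(\mathbb E_{k}\rho_k(x,\cdot)+8\delta vx^2\big),\qquad Q_t^2(k,y)=-B\,\mathbb E_k\rho_k(\cdot,y).$$
Up to such terms, $Q_t^i(k,\cdot)=B\delta\,\Phi_k^i(\cdot;\hat z)$, where
$$\hat p_k=\mathbb E_ky/\delta,\qquad\hat q_k=-\mathbb E_kx/\delta,\qquad\hat u=v/\delta.$$
The function $\Phi_k^i$ is affine in $z$, and $\Lambda_{t+1}=(1-\lambda\alpha_t)\Lambda_t+\alpha_t(\lambda\Lambda_0+B\delta)$. Define $z(t)$ by
$$\Delta z=\beta_t\Big(\hat z-z(t)+\frac{\lambda\Lambda_0}{B\delta}\big(z(0)-z(t)\big)\Big).\tag{B.1}$$
Induction in (2.1) shows that $\Lambda_0\Phi_k^i(\cdot;z(0))+\mathcal E_t^i(k,\cdot)=\Lambda_t\Phi_k^i(\cdot;z(t))$ up to a constant. This proves the first claim, with $\omega_k^i$ accounting for the rounding. Under the remaining hypotheses, the last term inside (B.1) is $O(\eta)$.

**Moments.** Consider Player 1 at state $k$, and let $I$ be the interval $|x-p_k|\le\eta$. The labels in $I$ are exactly its grid points. The weights $\omega_k^1$ change moments by $O(\delta^2)$, so we omit them.

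We have $\Phi_k^1(x)=p_k^2/2-(x-p_k)^2/2+O(\delta)$. Comparison with the grid point nearest $p_k$ bounds the mass outside $I$ by $ne^{-\Lambda\eta^2/4}\le\delta^2$. In particular, $\mathbb E_kx^2=p_k^2+O(\eta)$.

On $I$, the derivative of $\Phi_k^1$ is $p_k-\delta F_k-x+O(\eta\delta)$. The grid spacing is $O(\delta^{3/2})$. We can therefore choose grid points $p^\pm=p_k-\delta F_k+O(\eta\delta)$ such that this derivative lies between $p^--x$ and $p^+-x$ throughout $I$.

Consider the three laws on $\mathcal G\cap I$ with weights
$$e^{-\Lambda_t(x-p^-)^2/2},\qquad e^{\Lambda_t\Phi_k^1(x)},\qquad e^{-\Lambda_t(x-p^+)^2/2}.$$
Each has a nondecreasing likelihood ratio with respect to the preceding one, so their means are ordered. The outer two laws are symmetric about $p^\pm$ on $|x-p^\pm|\le0.9\eta$ and have mass at most $\delta^2$ elsewhere. Their means are thus $p^\pm+O(\delta^2)$. This proves (4.1) for $x$. The argument for $y$ is the same, with $F_k$ replaced by zero. Substituting (4.1) into (B.1) gives (4.2).

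**Value Difference.** Let $H_k$ be the entropy of $\pi_t^1(\cdot\,|\,k)$. Subtracting the Bellman equations at states 2 and 1 gives
$$v=[\mathbb E\rho]+8\delta v[\mathbb Ex^2]+\lambda[H]/B.$$
The last term is $O(\eta\delta)$, because $H_k\le\log N=O(\Lambda)$. By independence of the two actions and the moment estimates,
$$\mathbb E_k\rho_k=p_kq_k-\delta F_kq_k-\delta(p_k^2-q_k^2)/2+O(\eta\delta).$$
It follows first that $v=[pq]+O(\delta)$, and then that
$$v/\delta=[pq]/\delta+G-[p^2-q^2]/2+O(\eta).$$
Finally, $\Delta m=\Delta u-[p\,\Delta p]-[(\Delta p)^2]/2$, where
$$\Delta u=\beta_t\big(v/\delta-u+O(\eta)\big),\qquad\Delta p_k=\beta_t\big(q_k/\delta-p_k+O(\eta)\big).$$
The terms $[pq]/\delta$ cancel, which leaves (4.3). $\square$

## C Proof of Theorem 4.2

The constants are fixed in the following order: $\tau_*,\varrho,g_0$ in Lemma C.1, then $\xi_1,R,\xi_0$ in Section C.5, then $\eta$, and finally $c_0$. Every requirement on a constant involves only earlier ones. The bounds on $N$ follow from its definition and (3.1). By (3.1) and (3.3), it suffices to bound the parenthesized expression in (3.3) below by $\eta$.

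### C.1 Large Regularization

Suppose that $\lambda\Lambda>\eta B\delta$. At state 3, the good action has $Q_t^1$-advantage $B\eta\delta/2$ at every iteration. By (2.2), its energy advantage is at most $B\eta\delta/\lambda<\Lambda\le\log(N-1)$. Its probability is therefore at most $1/2$. This proves the required bound for both labelings and all $t$.

From now on, assume that $\lambda\Lambda\le\eta B\delta$.

### C.2 The Averaged System

For $A\in\mathbb C^2$, put
$$Z=X+\mathbf iY=\overline{A_1}A_2,\qquad W=|A_2|^2-|A_1|^2,\qquad S=\|A\|^2=\sqrt{4|Z|^2+W^2}.$$
These quantities are invariant under $A\mapsto e^{\mathbf i\vartheta}A$. Given a continuous function $g(\tau)\ge0$, consider the system
$$\begin{aligned}\dot A_k&=(g-1)A_k+\mathbf i\big((-1)^k(2-|A_k|^2)-8\hat m-2W\big)A_k+\mathbf i(A_1^2-A_2^2)\overline{A_k},\\ \dot{\hat m}&=-\hat m+(1/4-g/2)W.\end{aligned}\tag{C.1}$$
The last term of $\dot A_k$ contributes $2\operatorname{Im}(Z^2)$ to the derivative of each $|A_k|^2$, and $\mathbf iS(\overline Z-Z)=2SY$ to $\dot Z$. The middle term contributes $\mathbf i(4-S)Z$ to $\dot Z$. Hence
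$$\dot X=2(g-1)X+(3S-4)Y,\qquad\dot Y=2(g-1)Y+(4-S)X,\qquad\dot W=2(g-1)W.\tag{C.2}$$
For $K=X^2+3Y^2$, the nonlinear terms cancel and we obtain
$$\dot K=4(g-1)K+16XY\ge(4g-12)K.\tag{C.3}$$

**Lemma C.1** (Stable Cycle). There are absolute constants $\tau_*\ge1$ and $\varrho,g_0\in(0,1)$ with the following property. Suppose that $0\le g\le g_0$ and that a solution of (C.1) starts in
$$\mathcal T=\{|Z-Z_*|+|W|\le\varrho,\ |\hat m|\le1\}.$$
Then $3\le S\le4$ and $|\hat m|\le1$ for $0\le\tau\le2\tau_*$. Moreover, $|Z-Z_*|+|W|\le\varrho/2$ and $|\hat m|\le3/4$ for $\tau_*\le\tau\le2\tau_*$.

*Proof.* At $(Z,W)=(Z_*,0)$, we have $S=10/3$ and $X=3Y$. This point is therefore an equilibrium of (C.2) for $g=0$. The Jacobian there is
$$\begin{pmatrix}1&7&0\\-7/3&-3&0\\0&0&-2\end{pmatrix}.$$
Its upper block has trace $-2$ and determinant $40/3$, so the equilibrium is exponentially stable.

Choose $\tau_*$ large and then $\varrho$ small. For $g=0$, the claims about $S,Z,W$ then hold with strict slack, and $|W|<1$ throughout. By Gronwall's inequality, they persist for $0\le g\le g_0$ when $g_0$ is small. The forcing term in the equation for $\hat m$ has magnitude at most $1/4$, so $|\hat m(\tau)|\le1/4+(3/4)e^{-\tau}$. $\square$

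### C.3 From the Averaged System to the Iterates

Fix $t'$ such that $\Lambda_t\ge\Lambda$ for all $t\ge t'$, and put $\tau_t=\sum_{t'\le j<t}\beta_j$. We say that $g$ *describes the steps* from $t'$ if $|\beta_t/(2\delta^2)-g(\tau_t)|\le\eta$ for all $t\ge t'$.

**Lemma C.2** (Averaging). Let $g$ describe the steps from $t'$, with its values and Lipschitz constant bounded by $\bar g$. Suppose that the solution of (C.1) started at $(w(t'),m(t'))$ satisfies $\|A\|\le R-3$ and $|\hat m|\le1$ up to time $\bar\tau$. There is a constant $C$, depending only on $R$ and on upper bounds for $\bar g$ and $\bar\tau$, such that if $C\eta\le1$, then
$$\|e^{\mathbf i\tau_t/\delta}w(t)-A(\tau_t)\|+|m(t)-\hat m(\tau_t)|\le C\eta\quad\text{whenever }\tau_t\le\bar\tau.$$

*Proof.* In this proof, implicit constants may also depend on $\bar g$ and $\bar\tau$. Put $\vartheta_t=\tau_t/\delta$ and $U_t=(e^{\mathbf i\vartheta_t}w(t),m(t))$. We argue up to and including the first exit from $\mathcal D$.

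Since $\beta_t=O(\delta^2)$ and $\delta\le\eta$,
$$e^{\mathbf i\beta_t/\delta}(1-\mathbf i\beta_t/\delta)=1+\beta_t\big(g(\tau_t)+O(\eta)\big),\qquad(\Delta p_k)^2/2=\beta_t\big(g(\tau_t)q_k^2+O(\eta)\big).$$
Thus (4.2) and (4.3) give $\Delta U=\beta_t\big(f(U_t,\tau_t,\vartheta_t)+O(\eta)\big)$, where
$$f\big((A,m),\tau,\vartheta\big)=\Big((g-1)A+\mathbf ie^{\mathbf i\vartheta}F,\ \ -m+(1/2-g)[q^2]+G\Big).$$
Here $F$, $G$ and $q$ are evaluated at $w=e^{-\mathbf i\vartheta}A$.

We compute the mean $\bar f$ of $f$ over $\vartheta$. The means of $e^{\mathbf i\vartheta}p_k$, $e^{\mathbf i\vartheta}p_l^2p_k$ and $q_k^2$ are, respectively,
$$A_k/2,\qquad(2|A_l|^2A_k+A_l^2\overline{A_k})/8,\qquad|A_k|^2/2.$$
We also have
$$F_k=(-1)^k\big(4p_k-\tfrac83p_k^3\big)-16mp_k-8[p^2]p_k.$$
The term $G$ has mean zero. Indeed, $\partial_\vartheta p_k=q_k$ and $\partial_\vartheta u=[pq]$, so $G=\partial_\vartheta[8up^2-\phi(p)]$. These identities show that $\bar f$ is the vector field of (C.1).

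Let $\Psi$ be the mean-zero antiderivative of $f-\bar f$ in $\vartheta$. It is a trigonometric polynomial whose coefficients are bounded and Lipschitz in $(U,\tau)$ near $\mathcal D$. Taylor's formula gives
$$\delta\,\Delta\Psi=\beta_t(f-\bar f)+O(\delta\beta_t+\beta_t^2/\delta)=\beta_t\big(f-\bar f+O(\delta)\big).$$
Therefore $U'_t=U_t-\delta\Psi(U_t,\tau_t,\vartheta_t)$ satisfies $\Delta U'=\beta_t\big(\bar f(U'_t,\tau_t)+O(\eta)\big)$. The solution of (C.1), sampled at the times $\tau_t$, satisfies the same recursion. The discrete Gronwall inequality gives the stated estimate. Since $C\eta\le1$, the estimate also excludes an exit from $\mathcal D$. $\square$

**Lemma C.3** (Trapping). Suppose that $z(t')\in\mathcal T$ and that the steps from $t'$ are described by a $1$-Lipschitz function with values in $[0,g_0]$. Then $\sum_k\big((\mathbb E_kx)^2+(\mathbb E_ky)^2\big)\ge1$ for all $t\ge t'$.

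*Proof.* Apply Lemmas C.1 and C.2 with $\bar g=1$ and $\bar\tau=2\tau_*$. For small $\eta$, we have $z(t)\in\mathcal D$ and $\|w(t)\|^2\ge2$ whenever $\tau_t\le2\tau_*$. The claim for these times follows from (4.1).

Since $\beta_t\le1\le\tau_*$, the first $t$ with $\tau_t\ge\tau_*$, if it exists, has $\tau_t\le2\tau_*$. At that time $z(t)\in\mathcal T$, by the slack in Lemma C.1 and rotation invariance. We restart from that time and repeat. $\square$

### C.4 Bounded Stepsizes

Use labeling (a). Then $z(0)\in\mathcal T$ and $\Lambda_t\ge\Lambda$ for all $t$. By (3.1),
$$\beta_t\le\bar\alpha B\delta/\Lambda\le2\bar\alpha\delta^2/(\gamma\Lambda)\le\eta\delta^2.$$
Hence $g=0$ describes the steps from time $0$, and Lemma C.3 proves part (a).

### C.5 Harmonic Stepsizes

Use labeling (b). The first steps are too large for averaging, so we choose $\theta$ to steer the iterates through them.

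We have $\lambda\kappa_1=c$ and $\lambda\kappa_{t+1}-1=(1-\frac c{t+1})(\lambda\kappa_t-1)$. Hence $1\le\lambda\kappa_t\le1+1/t$ for $t\ge1$. It follows that $\beta_0=1$ and that, for $t\ge1$,
$$\Lambda_t\ge B\delta/\lambda\ge\Lambda,\qquad\frac c{t+2}\le\beta_t\le\frac c{t+1}\le1.\tag{C.4}$$

**Step 1: A reference orbit.** Let $\xi_1=2/g_0$. Write (C.2) in a new variable $\xi$, with $d\tau=c\,d\xi/\xi$ and $g=c/(2\xi)$. Solve it backward from $(Z,W)=(Z_*,0)$ at $\xi_1$. Then $W\equiv0$, and (C.3) gives $dK/d\xi\ge(2/\xi^2-24/\xi)K$. Consequently,
$$K(\xi)\le K(\xi_1)\,(\xi_1/\xi)^{24}\,e^{2/\xi_1-2/\xi}\qquad(0<\xi\le\xi_1).$$
The orbit exists on this whole interval, is bounded, and tends to zero as $\xi\to0$, uniformly in $c\in[1,2]$.

Since $S\le2\sqrt K$ on this orbit, we can fix $R\ge5$ such that $S\le(R-3)^2$ throughout. For a small constant $\xi_0<\xi_1$, choose $w^\circ\in\mathbb C^2$ whose invariants $(Z,W)$ are those of the orbit at $\xi_0$. Put $t_j=\lceil\xi_j/\delta^2\rceil$ for $j=0,1$.

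**Step 2: Reaching the orbit.** We show that some $\theta$ gives $w(t_0)=w^\circ$ and $|m(t_0)|\le1/2$.

At $t=0$, the policies are uniform. Hence $[H]=0$, and $\mathbb E_kx$, $\mathbb E_ky$ and $\mathbb E_k(x^2-y^2)$ are all $O(1/n)$. It follows that $\mathbb E_k\rho_k=O(\delta^2)$, so the Bellman identity in Appendix B gives $v=O(\delta^2)$. By (B.1),
$$w(1)=\theta/(n\delta),\qquad m(1)=O(\delta).$$

For $t\ge1$, define the residual $b(t)$ by
$$w(t+1)=(1-\mathbf i\beta_t/\delta)\,w(t)+\beta_tb(t).\tag{C.5}$$
Each $b(t)$ is continuous in $\theta$. By (4.2), there is $C_1=O(1)$ such that $\|b(t)\|\le C_1$ whenever $z(t)\in\mathcal D$.

Let $\tilde b(t)$ be the projection of $b(t)$ onto the ball of radius $C_1$. Define $\tilde w(t)$ for $1\le t\le t_0$ by solving (C.5) backward from $\tilde w(t_0)=w^\circ$, with $\tilde b$ in place of $b$.

Put $\Gamma=1/(6\xi_0)$. For small $\delta$ and $1\le t<t_0$, (C.4) gives $\beta_t/\delta^2\ge3\Gamma$, and we also have $\Gamma^2\delta^2\le1/3$. These two inequalities imply $|1-\mathbf i\beta_t/\delta|\ge1+\Gamma\beta_t$. Therefore
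$$\|\tilde w(t)\|\le\frac{\|\tilde w(t+1)\|+\beta_tC_1}{1+\Gamma\beta_t}.$$
Backward induction yields $\|\tilde w(t)\|\le\varepsilon:=\max\{\|w^\circ\|,\,6C_1\xi_0\}$. By Step 1, $\varepsilon\to0$ as $\xi_0\to0$.

Since $\beta_1\ge1/3$, we also have $\|\tilde w(1)\|\le3\delta(\varepsilon+C_1)$. The continuous map $\theta\mapsto n\delta\,\tilde w(1)$ thus takes values of norm $O(\delta^{1/2})$ and maps the unit ball into itself. By Brouwer's theorem, it has a fixed point. We use this $\theta$, so that $w(1)=\tilde w(1)$.

We now show by induction that $w(t)=\tilde w(t)$ and $|m(t)|\le1/2$ for $1\le t\le t_0$. Suppose this holds up to $t<t_0$. Then $z(t)\in\mathcal D$, so $b(t)=\tilde b(t)$ and $w(t+1)=\tilde w(t+1)$. By (4.3) and (C.5),
$$|m(t+1)|\le(1-\beta_t)|m(t)|+\beta_tO(\varepsilon+\eta)+\tfrac12\|\Delta w\|^2,$$
$$\|w(t+1)\|^2=\|w(t)\|^2+\beta_tO(\varepsilon)+\|\Delta w\|^2.$$
The terms $\|\Delta w\|^2$ cancel in $M=|m|-\|w\|^2/2$, giving
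$$M(t+1)\le(1-\beta_t)M(t)+\beta_tO(\varepsilon+\eta).$$
The same inequality holds at all earlier times, and $M(1)=O(\delta)$. Hence $|m(t+1)|=O(\varepsilon+\eta)$, uniformly in $t$. This is at most $1/2$ once $\xi_0$ and then $\eta$ are small enough, which completes the induction.

**Step 3: Following the orbit.** Take $t'=t_0$. By (C.4), uniformly for $t\ge t_0$,
$$\tau_t=c\log(t/t_0)+O(1/t_0).$$
For small $\delta$, the steps are therefore described by $g(\tau)=\frac c{2\xi_0}e^{-\tau/c}$. This is the function of Step 1 under the substitution $\xi=\xi_0e^{\tau/c}$.

The solution of (C.1) from $(w^\circ,m(t_0))$ has $W\equiv0$, and hence $|\hat m|\le1/2$. It reaches $Z_*$ at time $c\log(\xi_1/\xi_0)$. It satisfies $\|A\|\le R-3$ up to that time by Step 1, and for one more unit of time by Lemma C.1.

Lemma C.2 now gives $z(t_1)\in\mathcal T$ for small $\eta$ and $\delta$. From $t_1$ on, we have $|g'|\le g\le g_0$. Lemma C.3 therefore applies for all $t\ge t_1$. By (3.1), $t_1\le C_*\chi^{-2}$, which proves part (b). $\square$

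## D Proof of Theorem 4.3

Write $Q_t,V_t,\mathcal E_t,\pi_t$ for the quantities of Player $i$, and put $\ell_t(s)=\langle Q_t(s,\cdot),\pi(\cdot|s)-\pi_t(\cdot|s)\rangle$. Since $\|V_t\|_\infty\le h(1+\lambda L)\le2h$, any two entries of $Q_t(s,\cdot)$ differ by at most
$$\iota_{-i}(1+2\gamma h)\le D:=2h\iota_{-i}.$$
In particular, $|\ell_t(s)|\le D$.

**Regret at One State.** Fix $s$, and let $\mathrm{KL}_t=\mathrm{KL}(\pi\,\|\,\pi_t)$ at this state. By (2.2), any two entries of $Q_t-\lambda\mathcal E_t$ differ by at most $3D$. Hoeffding's lemma, applied to (2.1), gives
$$\mathrm{KL}_{t+1}-\mathrm{KL}_t\le-\alpha_t\langle Q_t-\lambda\log\pi_t,\pi-\pi_t\rangle+\tfrac98\alpha_t^2D^2.$$
Also, $\langle-\log\pi_t,\pi-\pi_t\rangle=\mathrm{KL}_t+H(\pi)-H(\pi_t)\ge\mathrm{KL}_t-L$, where $H$ is the entropy. Hence
$$\ell_t(s)\le(1/\alpha_t-\lambda)\mathrm{KL}_t-\mathrm{KL}_{t+1}/\alpha_t+\lambda L+\tfrac98\alpha_tD^2.$$
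Summing, and using the stepsize condition and $\mathrm{KL}_0\le L$, we obtain
$$\sum_{t<T}\ell_t(s)\le L/\alpha_0+T\lambda L+5h^2\iota_{-i}^2\sum_{t<T}\alpha_t.\tag{D.1}$$

**Combining the States.** Let $P_t$ be the kernel of $[\pi;\pi_t^{-i}]$, and let $d_t$ be its normalized discounted visitation measure from $\nu^*$. Telescoping $V_t$ gives
$$\mathcal J_i(\pi,\pi_t^{-i})-\mathbb E_{\nu^*}V_t=h\,\mathbb E_{d_t}\big(\ell_t-\lambda H(\pi_t)\big)\le h\,\mathbb E_{d_t}\ell_t.$$
Moreover, $\mathbb E_{\nu^*}V_t\le\mathcal J_i(\pi_t,\pi_t^{-i})+h\lambda L$.

The identity $d_t-d_0=\gamma d_t(P_t-P_0)(I-\gamma P_0)^{-1}$ shows that $\|d_t-d_0\|_1\le\gamma h\iota_i$. Therefore
$$\mathcal J_i(\pi,\pi_t^{-i})-\mathcal J_i(\pi_t,\pi_t^{-i})\le h\,\mathbb E_{d_0}\ell_t+\gamma h^2\iota_iD+h\lambda L.\tag{D.2}$$
The middle term equals $2\mathfrak B$. Averaging over $t$ and applying (D.1) proves the theorem.

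Finally, suppose that only Player 1 affects the transitions. For $i=1$, we have $d_t=d_0$, so the middle term of (D.2) is absent. For $i=2$, we may take $D=\iota_1$, so that term is $\gamma h^2\iota_1\iota_2$. Choosing $\lambda=\gamma h\iota_1\iota_2/L$ gives the upper bound in Remark 4.5. $\square$
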